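\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sump}{\sum_{\mathrm{pairs}}}
\newcommand{\sums}{\sum_{\mathrm{singles}}}
\DeclareMathOperator{\dv}{div}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{data}{Data}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Time-dependent communication on the circle:\\
the exact degree threshold for synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ identical Kuramoto oscillators, coupled with unit strength
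along a bidirectional graph that varies with time in an arbitrary
prescribed way, with no restriction on the switching speed. We determine,
for every $n\geq3$, how many neighbors each oscillator must have at each
instant in order that almost all initial states synchronize. The answer is
$n-2$. For a fixed graph, three quarters of the population is known to be
enough. For every $n\geq6$ we exhibit a stable non-synchronous motion under
periodic switching, although each oscillator lacks at most two links, and the
whole network at most $\lfloor n/2\rfloor+1$ links, at any time. If links may
be unidirectional and $n$ is sufficiently large, one missing incoming link
per oscillator is already too many. The positive result rests on density
functions shared by all admissible graphs. The negative results rest on a
controllability theorem which converts a volume-contracting saddle into an
attractor.
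\\[2ex]
{\bf Keywords:} multi-agent systems, Kuramoto model, switching topology,
almost global synchronization, density functions.
\end{abstract}

\section{Introduction}

Agents that average their states in a Euclidean space need very little
communication in order to agree. Following Jadbabaie, Lin and
Morse~\cite{JLM}, Moreau~\cite{Mo} showed that bidirectional links may come
and go in any order, provided that the graph accumulated over each interval
$[t_0,\infty)$ is connected. His argument uses the convex hull of the states.
It applies to Kuramoto oscillators whose phases lie in an open half circle
\cite[Example~2]{Mo}, and it leaves aside the global behavior on the circle
\cite[Remark~3]{Mo}. We ask how much time-dependent communication is needed
when the phases start anywhere.

For a fixed bidirectional graph the corresponding question has received much
attention. Connectedness is no longer enough, but Taylor~\cite{Ta} discovered
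that a sufficiently large minimum degree is. After improvements
including~\cite{LXB}, Kassabov, Strogatz and Townsend~\cite{KST} showed that
degree $\frac34(n-1)$ suffices. The constant has since been
lowered~\cite{LZ,OK2}. It cannot be less than $0.6929\ldots$~\cite{OK1}, and a
recent preprint reports that this is its exact value~\cite{Crit}. This work
uses the fact that a fixed bidirectional graph generates a gradient flow, so
that only equilibria have to be examined. When the graph changes, the
potential changes with it. Known approaches to changing graphs confine the
phases to a half circle~\cite{Mo}, modify the protocol by exchanging auxiliary
variables~\cite{SSS}, or assume random switching~\cite{GHV}. To our
knowledge, no degree threshold has been available for the unmodified
equation under arbitrary switching.

We find this threshold exactly. For identical oscillators, unit coupling and
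$n\geq3$, almost all initial states synchronize under every bidirectional
schedule of minimum degree at least $d$ if and only if $d\geq n-2$
(Theorem~\ref{t:main}). In particular, no fixed fraction of the population
short of the whole is enough. If links may be unidirectional, and only the
number of incoming links is prescribed, then for large $n$ nothing less than
the complete graph is enough (Theorem~\ref{t:uni}). Throughout, the schedule
depends on time and not on the state, and it may switch arbitrarily fast.

The threshold is decided by phase-space volume. For the positive result we
use the method of density functions of Rantzer~\cite{Ra}, which has been
considered for the Kuramoto equation in~\cite{MP} and for switched systems
in~\cite{KKW}. Our contribution there is a pair of explicit densities, one for
each parity of $n$. The negative results are inspired by a principle of
Ma\~n\'e~\cite{Ma} and of Bonatti, D\'\i az and Pujals~\cite{BDP}: when no
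direction persistently dominates the others, contraction of volume can be
turned into contraction in all directions. A linear analogue is stabilization
by noise~\cite{ACW}. Those results use perturbations that a network cannot
produce. We show that the same effect can be obtained by interrupting one link
at a time, with the help of a theorem of San Martin and Tonelli~\cite{SM,ST}
on matrix semigroups.

Section~\ref{s:example} explains the mechanism for six oscillators.
Sections~\ref{s:model} and~\ref{s:def} introduce the model and the density
criterion. Section~\ref{s:sync} states the threshold and proves its
sufficiency, and Section~\ref{s:loss} proves its necessity.
Section~\ref{s:uni} treats unidirectional links and
Section~\ref{s:conclusion} concludes. The controllability result is proved in
Appendix~\ref{s:app}.

\subsection*{Notation and terminology}

A \emph{graph} is a matrix $a=(a_{ij})_{i\neq j}$ with entries in $\{0,1\}$,
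where $a_{ij}=1$ means that agent $i$ receives the phase of agent $j$. It is
\emph{bidirectional} if it is symmetric.

We write $M$ for the torus $(\R/2\pi\mathbb Z)^n$ modulo common rotations.
Its tangent spaces are identified, by orthogonal projection, with
$H=\one^\perp\subset\R^n$. Null sets refer to Lebesgue measure. A state is
\emph{collinear} if all phases agree modulo $\pi$. There are finitely many
collinear states in $M$, and $r(\theta)$ denotes the distance from $\theta$
to the nearest one. We put $L_{ij}=(\be_i-\be_j)(\be_i-\be_j)^T$, where the
$\be_i$ are the coordinate vectors. The letters $C$ and $\kappa$ denote
positive constants that may depend on $n$ and may change from line to line.

\section{Example}
\label{s:example}

For six oscillators, the results of the paper read as follows.

\begin{proposition}[four neighbors]\label{p:four}
If the graph is bidirectional and each of the six oscillators has at least
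four neighbors at all times, then almost all initial states synchronize.
\end{proposition}

\begin{proposition}[three neighbors]\label{p:three}
There is a periodic bidirectional schedule, with at least three neighbors per
oscillator and at least eleven of the fifteen links present at all times,
under which a nonempty open set of initial states fails to synchronize.
\end{proposition}

\subsection{Discussion of Propositions~\ref{p:four} and~\ref{p:three}}

\begin{enumerate}
\item
The state $(0,0,\pi,\pi,\pi/2,3\pi/2)$ is an equilibrium of the complete
graph. The Jacobian on $H$ has eigenvalues $4,2,0,0,0$. Removing a link
between antipodal oscillators preserves the equilibrium and lowers the trace
by $2$. Removing the disjoint links $\{1,3\},\{2,4\},\{5,6\}$ brings the
trace to zero. Proposition~\ref{p:four} thus concerns a borderline case.
\item
Removing $\{1,4\}$ as well makes the trace negative. The equilibrium is still
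a saddle, since the Rayleigh quotient of $(1,1,-1,-1,0,0)$ equals $1$. But a
long stay at this saddle squeezes a small ball into an ellipsoid of much
smaller volume. Between stays, excursions of bounded length can reorient the
ellipsoid so that each of its axes meets each eigenvalue once. The net effect
is a contraction, which gives Proposition~\ref{p:three}.
\end{enumerate}

\section{Oscillator dynamics}
\label{s:model}

\begin{data}[schedule]
A measurable map $t\mapsto a(t)$ from $[0,\infty)$ to the graphs on $n$
agents.
\end{data}\noindent
The schedule determines the Kuramoto equation
\begin{equation}\label{e:kur}
\dot\theta=f_{a(t)}(\theta),\qquad
f_a(\theta)_i=\sum_{j\neq i}a_{ij}\sin(\theta_j-\theta_i),
\end{equation}
which we regard as an equation on $M$. The notation $f_a$ is also used for
real weights $a_{ij}$. Collinear states are equilibria of every $f_a$.

Write $\sum_je^{\ii\theta_j}=Re^{\ii\psi}$ with $R\geq0$. A state with $R=0$
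is \emph{balanced}. In terms of the missing weights $b_{ij}=1-a_{ij}$,
\begin{align}
f_a(\theta)_i&=-R\sin(\theta_i-\psi)+\sum_{j\neq i}b_{ij}\sin(\theta_i-\theta_j),
\label{e:field}\\
\dv f_a(\theta)&=n-R^2+\sum_{i\neq j}b_{ij}\cos(\theta_i-\theta_j).
\label{e:div}
\end{align}
The divergence is the same on $M$ as on the torus, because $Df_a\one=0$. For
symmetric weights,
\begin{equation}\label{e:jac}
Df_a(\theta)=-\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)L_{ij}.
\end{equation}

Where $R>0$ we put
\[
\varphi_i=\theta_i-\psi,\qquad s_i=\sin\varphi_i,\qquad
\gamma_i=\cos\varphi_i,\qquad S=\sum_is_i^2 .
\]
Then $\sum s_i=0$ and $\sum\gamma_i=R$. Along solutions,
$\dot R=-\sum s_i\dot\theta_i$ and $R\dot\psi=\sum\gamma_i\dot\theta_i$.
Lagrange's identity gives
\begin{equation}\label{e:Sr}
nS\geq\sum_{i<j}\sin^2(\theta_i-\theta_j)\geq\kappa r^2 .
\end{equation}

\begin{assumption}[matching]\label{a:match}
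Each graph of the schedule is bidirectional and has minimum degree at least
$n-2$.
\end{assumption}\noindent
The missing links of such a graph are disjoint. We call them \emph{pairs}.
The remaining agents are \emph{singles}, and their number $k$ has the parity
of $n$. To a pair $\{i,j\}$ we attach the numbers
\[
c=\cos\frac{\varphi_i-\varphi_j}2,\qquad x=\cos\frac{\varphi_i+\varphi_j}2,
\]
which are defined up to a common sign, and
\[
y=\gamma_i+\gamma_j=2cx,\qquad
\sigma=s_i^2+s_j^2=2(c^2+x^2-2c^2x^2).
\]
Since $(s_i-s_j)\sin(\varphi_i-\varphi_j)=2y(1-c^2)$,
Eqs.~\eqref{e:field}--\eqref{e:div} yield
\begin{equation}\label{e:basic}
\dv f_a=k-R^2+\sump4c^2,\qquad \dot R=RS-\sump2y(1-c^2).
\end{equation}

\begin{lemma}\label{l:R}
Under Assumption~\ref{a:match}, wherever $R>0$, each pair satisfies
$2y(1-c^2)\leq2\sigma-\sigma^2/4$, and
\begin{equation}\label{e:R}
\dot R\geq(R-2)S+\frac{S^2}{4n}.
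\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha=|s_i|$ and $\beta=|s_j|$. Using $|\gamma_i|\leq1-\alpha^2/2$ and
$|\gamma_j|\leq1-\beta^2/2$, we get
\[
2y(1-c^2)\leq(\alpha+\beta)(\alpha|\gamma_j|+\beta|\gamma_i|)
\leq(\alpha+\beta)^2-\alpha^2\beta^2
=2\sigma-(\alpha-\beta)^2-\alpha^2\beta^2 .
\]
The first assertion follows from
$\sigma^2=(\alpha-\beta)^2(\alpha+\beta)^2+4\alpha^2\beta^2$ and
$\alpha+\beta\leq2$. Consequently
$\dot R-(R-2)S\geq\frac14\sump\sigma^2+\frac14\sums s_i^4$, and the
Cauchy--Schwarz inequality gives~\eqref{e:R}.
\end{proof}\noindent
Thus $R$ is monotone for all admissible graphs at once in the region
$R\geq2$. It is not monotone in the region $R<2$, and that region requires a
different tool.

\section{Synchronization and densities}
\label{s:def}

\begin{definition}[synchronizing schedule]
A schedule is synchronizing if, for almost every initial state, the solution
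of Eq.~\eqref{e:kur} satisfies $\theta_i(t)-\theta_j(t)\to0$ modulo $2\pi$
for all $i,j$.
\end{definition}\noindent
The exceptional set may depend on the schedule. For bidirectional graphs the
sum of the lifted phases is conserved, so a synchronizing solution converges
to a common constant phase.

\begin{definition}[stable pattern]
A periodic schedule has a stable pattern if its period map on $M$ has a fixed
point, other than the synchronized state, at which the derivative has
spectral radius less than one.
\end{definition}\noindent
A stable pattern attracts an open set, so such a schedule is not
synchronizing.

We need the following variant of the criteria in~\cite{Ra,KKW}.

\begin{theorem}[common density]\label{t:density}
Let $\GG$ be a family of graphs, $\Omega\subseteq M$ an open set and
$\Lambda:\Omega\to\R$ a locally Lipschitz function such that, for every
$a\in\GG$,
\[
\Delta_a:=\dv f_a+\nabla\Lambda\cdot f_a>0
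\qquad\text{almost everywhere in }\Omega .
\]
Let $K\subseteq\Omega$ be relatively closed with $\int_Ke^\Lambda<\infty$.
Then, for every schedule with values in $\GG$, the initial states whose
solutions stay in $K$ for all $t\geq0$ form a null set.
\end{theorem}
\begin{proof}
Let $A_0$ be this Borel set and $A_t\subseteq K$ its image at time $t$. Put
$d\mu=e^\Lambda d\theta$. The flow maps are diffeomorphisms. Hence, by
Fubini's theorem, almost every solution avoids a given null set at almost all
times. We may therefore differentiate $\Lambda$ along solutions, and
Liouville's formula gives
\[
\mu(A_T)-\mu(A_0)=\int_0^T\!\!\int_{A_t}\Delta_{a(t)}\,d\mu\,dt .
\]
In particular $\mu(A_t)\geq\mu(A_0)$. Suppose that $\mu(A_0)>0$. As $\GG$ is
finite and $\mu(K)<\infty$, there is $\delta>0$ such that the part of $K$
where $\min_a\Delta_a<\delta$ has measure at most $\mu(A_0)/2$. The inner
integral is then at least $\delta\mu(A_0)/2$ for all $t$. This contradicts
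$\mu(A_T)\leq\mu(K)$ for large $T$.
\end{proof}

\section{Almost global synchronization}
\label{s:sync}

\begin{theorem}[bidirectional]\label{t:main}
Let $n\geq3$ and let $d\in\{0,\dots,n-1\}$. Every schedule of bidirectional
graphs of minimum degree at least $d$ is synchronizing if and only if
$d\geq n-2$.
\end{theorem}\noindent
The \emph{only if}-part is proved in Section~\ref{s:counter}. The
\emph{if}-part follows at once from Lemmas~\ref{l:high}--\ref{l:odd} below.

\subsection{Solutions that reach $R\geq2$}

\begin{lemma}\label{l:high}
Under Assumption~\ref{a:match}, the initial states whose solutions reach
$\{R\geq2\}$ and do not synchronize form a null set.
\end{lemma}
\begin{proof}
A solution that is not collinear initially is never collinear. Once it has
$R\geq2$, Lemma~\ref{l:R} shows that $R$ increases strictly. Since $R$ is
bounded, \eqref{e:Sr} and~\eqref{e:R} give $\int^\infty r^2dt<\infty$. As $r$
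is Lipschitz in time, it tends to zero. The solution therefore converges to a
collinear state $\theta^*$ with $R^*>2$.

Let $\varepsilon_i=\pm1$ be the values of $\gamma_i$ at $\theta^*$. For
$z\in H$,
\begin{equation}\label{e:hess}
R(\theta^*+z)^2=R^{*2}+Q(z)+O(|z|^3),\qquad
Q(z)=\Big(\sum\varepsilon_iz_i\Big)^2-R^*\sum\varepsilon_iz_i^2 .
\end{equation}
The form $Q$ is unchanged when a multiple of $\one$ is added to $z$. Suppose
that $\theta^*$ is not synchronized. Then some $\varepsilon_j=-1$, and
$Q(\be_j)=R^*+1>0$.

Near $\theta^*$ we have $\frac d{dt}R^2\geq\kappa|z|^2$ for every admissible
graph $a$. Comparing quadratic terms gives
$\nabla Q(z)\cdot Df_a(\theta^*)z\geq\kappa|z|^2$. Hence there is a small
closed ball around $\theta^*$ in which the difference $z(t)$ of any two
solutions satisfies $\frac d{dt}Q(z)\geq\frac\kappa2|z|^2$. If $Q(z)$ is
positive at some time, it grows exponentially until one of the solutions
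leaves the ball.

For an integer $t_0$, consider the states at time $t_0$ whose solutions stay
in this ball forever. They form a closed set that meets each line in the
direction of $\be_j$ at most once. This set is null, and so is its preimage at
time $0$. It remains to take the union over $t_0$ and $\theta^*$.
\end{proof}

\subsection{An even number of agents}

\begin{lemma}\label{l:even}
Let $n\geq4$ be even. Under Assumption~\ref{a:match}, the initial states
whose solutions stay in $\Omega=\{R<2\}$ forever form a null set.
\end{lemma}
\begin{proof}
Put $u=4-R^2$. We apply Theorem~\ref{t:density} with $e^\Lambda=1/u$.

(Positivity.) Let $0<R<2$, $\rho=R/2$ and $\lambda=2R/u=\rho/(1-\rho^2)$, so
that $\Delta_a=\dv f_a+\lambda\dot R$. Writing $R^2=R\sum\gamma_i$
in~\eqref{e:basic}, we obtain
\[
\Delta_a=\sump P+\sums(1-R\gamma_i+\lambda Rs_i^2),\qquad
P=4c^2-Ry+\lambda\big(R\sigma-2y(1-c^2)\big).
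\]
If $y<0$, then $P\geq-Ry+\lambda R\sigma\geq0$. If $y\geq0$, then $P\geq0$
by the identity
\[
\tfrac14(1-\rho^2)P=(c-\rho x)^2+\rho cx\,(\rho^2+c^2-2\rho cx).
\]
This proves $\Delta_a\geq0$ when $k=0$.

Now let $k\geq2$. Let $I$ consist of the singles and the members of the pairs
with $y<0$, and put $X=\sum_I\gamma_i$. Then $|I|$ is even, $X\leq R$, and
\[
\Delta_a\geq2-RX+\lambda R\sum_Is_i^2 .
\]
This is positive if $X\leq1$. If $X>1$, note that
$\sum_Is_i^2\geq\sum_I(1-|\gamma_i|)$. The latter sum is at least the
distance from $X$ to the even integers, which is $2-X\geq2-R$. Hence
\[
\Delta_a\geq2-R^2+\frac{2R^2}{2+R}=\frac{(2-R)(R^2+2R+2)}{2+R}>0 .
\]
Finally, $u\Delta_a=u\dv f_a+2R\dot R$ extends to a trigonometric polynomial
on $M$. By Lemma~\ref{l:R} it is positive at the non-collinear states with
$R=2$. Its zero set is therefore null, and $\Delta_a>0$ almost everywhere in
$\Omega$.

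(Integrability.) The function $1/u$ is not integrable over $\Omega$, so we
must locate the trapped solutions more precisely. On $\Omega$,
\begin{equation}\label{e:u}
\dot u\leq Cu-\kappa r^4 .
\end{equation}
For $R\geq1$ this follows from~\eqref{e:Sr} and~\eqref{e:R}. For $R\leq1$ it
holds because $u\geq3$ and $\dot u$ is bounded. Collinear states are
equilibria, so $r$ changes by at most a bounded factor in unit time.
Integrating~\eqref{e:u} over $[t,t+1]$ shows that a solution with $u>0$
forever stays in
\[
K=\{\theta\in\Omega:u\geq\kappa r^4\}
\]
for a suitable $\kappa$.

On $K$, the function $u$ is bounded away from zero except near the collinear
states with $R=2$. At such a state the form $Q$ of~\eqref{e:hess} is
nondegenerate on $H$, since its kernel is given by
$R^*z_i=\sum_j\varepsilon_jz_j$ for all $i$. In Morse coordinates, $u=-Q(z)$.
Write $z=\ell\omega$ with $|\omega|=1$. Zero is a regular value of $Q$ on the
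unit sphere of $H$. The contribution of a small neighborhood to $\int_K1/u$
is thus at most
\[
C\int_0^1\ell^{\,n-4}\int_{-Q(\omega)\geq\kappa\ell^2}
\frac{d\omega}{-Q(\omega)}\,d\ell
\leq C\int_0^1\ell^{\,n-4}(1+|\log\ell|)\,d\ell<\infty .\qedhere
\]
\end{proof}

\subsection{An odd number of agents}

For odd $n$ the density $1/(4-R^2)$ fails near the collinear states with
$R=1$. We use a density that also involves $S$.

\begin{lemma}\label{l:odd}
Let $n\geq3$ be odd. Under Assumption~\ref{a:match}, the initial states whose
solutions stay in $\Omega=\{R<2\}$ forever form a null set.
\end{lemma}
\begin{proof}
Put $q=R-1$ and $S_0=\min\{4q,\frac14\}$, and define
\[
\Lambda=\begin{cases}
0&\text{if }q\leq0,\\
4q-\frac12\max\{S_0-S,\,0\}&\text{if }q\geq0.
\end{cases}
\]
This function is Lipschitz and bounded. By Theorem~\ref{t:density} with
$K=\Omega$, it suffices to show that $\Delta_a>0$ almost everywhere. The sets
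$\{q=0\}$, $\{q=\frac1{16}\}$ and $\{q>0,\,S=S_0\}$ are null. For $q<0$,
Eq.~\eqref{e:basic} gives $\Delta_a\geq1-R^2>0$, because $k\geq1$. From now on
$0<q<1$.

For a pair put $e=x-c$ and $\tau=\sigma-2y(1-c^2)$. Expanding gives
\begin{equation}\label{e:tau}
\tau=2e(e-cy)=s_i^2(1-\gamma_j)+s_j^2(1-\gamma_i)+s_is_jy,
\end{equation}
and~\eqref{e:basic} becomes
\begin{equation}\label{e:Rq}
\dot R=qS+\sums s_i^2+\sump\tau .
\end{equation}
Let $v_i=1-|\gamma_i|=s_i^2/(1+|\gamma_i|)$. Let $V_+$ and $V_-$ be the sums
of the $v_i$ over the agents with $\gamma_i\geq0$ and $\gamma_i<0$
respectively. Then $S/2\leq V_++V_-\leq S$. The number $R+V_+-V_-$ is an odd
integer, and it lies in $(0,3)$ if $S<1$. Hence
\begin{equation}\label{e:parity}
q=V_--V_+\qquad\text{whenever }S<1 .
\end{equation}

\begin{claim}\label{c:F}
Each pair satisfies $F:=4c^2+4\tau\geq0$. If $S\leq\frac{16}{25}$, then
\[
\sump F+4\sums s_i^2\geq\tfrac43V_- .
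\]
\end{claim}\noindent
We postpone the proof of the claim and distinguish two cases.

(Case $S>S_0$.) Here $\dot\Lambda=4\dot R$, so
\[
\Delta_a=(k-1)+\sump F+4\sums s_i^2+q(4S-2-q).
\]
If $S\geq\frac34$, the last term is positive. If
$\frac{16}{25}\leq S\leq\frac34$, then all $|\gamma_i|\geq\frac12$, so
$q\leq\frac23S\leq\frac12$ and the last term is again positive. If
$S\leq\frac{16}{25}$, the claim gives
\[
\Delta_a\geq\tfrac43V_-+q(4S-2-q).
\]
When $S\geq\frac14$ we use $q\leq V_-$ and $q\leq S$ to obtain
$\Delta_a\geq q(3S-\frac23)>0$. Otherwise $S>4q$. Then
$2V_-\geq q+S/2\geq3q$, and $\Delta_a\geq q(4S-q)>0$.

(Case $S<S_0$.) Here $S<\frac14$, $S<4q$, and
$\dot\Lambda=\lambda\dot R+\frac12\dot S$ with $\lambda\in\{2,4\}$. Put
\[
A=\sum_is_i\gamma_i,\qquad B=\sums s_i+\sump c^2(s_i+s_j).
\]
Each pair satisfies
$(\gamma_i-\gamma_j)\sin(\varphi_i-\varphi_j)=-2(1-c^2)(s_i+s_j)$. Together
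with $\sum s_i=0$, this gives $\dot\psi=-A+2B/R$. Therefore
\begin{align*}
\tfrac12\dot S&=\sum_is_i\gamma_i(\dot\theta_i-\dot\psi)\\
&=-R\sum_is_i^2\gamma_i+\sump4c^2(1-c^2)(2x^2-1)+A^2-\frac{2AB}R .
\end{align*}
Since $s_i^2|\gamma_i|=2v_i-v_i^2(3-v_i)$, Eq.~\eqref{e:parity} gives
$-\sum s_i^2\gamma_i\geq2q-3V_-^2$. Also $A^2-2AB/R\geq-B^2$, and
\[
B^2\leq2k\sums s_i^2+4S\sump c^4\leq2\sums s_i^2+\frac{k-1}2+\sump c^4 .
\]
We combine these estimates with~\eqref{e:basic}, \eqref{e:Rq},
$2x^2-1\geq-1$ and $1-R^2+2Rq=q^2$. The result is
\begin{equation}\label{e:local}
\Delta_a\geq q^2+2qS-3RV_-^2+\sump(3c^4+\lambda\tau).
\end{equation}

Each term of the last sum is nonnegative. Indeed, if $\gamma_i$ and
$\gamma_j$ have the same sign, then $c^2\geq\frac34$, while
$\tau\geq-\sigma\geq-\frac14$ by Lemma~\ref{l:R}. If they have opposite signs,
then $|y|\leq\frac14$. In that case $\tau<0$ forces $|e|\leq|cy|$
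by~\eqref{e:tau}. Hence $|y|=|2c^2+2ce|\leq\frac52c^2$, and
$\tau\geq-\frac12c^2y^2\geq-\frac5{16}c^4$.

Since all $|\gamma_i|\geq\sqrt3/2$, we have $V_++V_-\leq0.54\,S$. Thus
$R\leq1.135$ and $2V_-\leq q+0.54\,S$. With $\xi=S/q\in[0,4]$,
inequality~\eqref{e:local} gives
\[
\Delta_a\geq q^2\big[1+2\xi-0.86\,(1+0.54\,\xi)^2\big].
\]
The bracket is concave in $\xi$ and positive at $\xi=0$ and $\xi=4$. Hence
$\Delta_a>0$.

It remains to prove Claim~\ref{c:F}. If $y\leq0$, then $F\geq4\sigma$. If
$y>0$, we may take $c,x>0$, and
\[
F/4=c^2+2e^2-4c^2xe .
\]
Only $e>0$ needs attention. For $c\leq1/\sqrt2$ we have
$4c^2xe\leq2\sqrt2\,ce\leq c^2+2e^2$. For $c>1/\sqrt2$ we have
$e<1-1/\sqrt2$, so $F/4\geq c^2(1-4e+2e^2)\geq0$.

For the second assertion we compare each single and each pair with its own
share of $V_-$. Since $s_i^2\geq v_i$, this is immediate for singles and for
pairs with $y\leq0$. Pairs with $\gamma_i,\gamma_j\geq0$ have no share. There
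remain the pairs with $\gamma_j<0<y$. Put $v=v_j$, so that
$v_i<v\leq\frac25$ and $y=v-v_i$. Then $4c^2=2v+2v_i(1-v)+2s_is_j$. Using the
second form of~\eqref{e:tau}, $v_i\geq s_i^2/2$ and $s_j^2=v(2-v)$, we find
\[
F\geq2v+(9-v-2v^2)s_i^2-2(1+2v)|s_is_j|
\geq2v-v\,\frac{(2-v)(1+2v)^2}{9-v-2v^2}.
\]
The fraction increases on $[0,\frac25]$ to the value $5.184/8.28<\frac23$.
Hence $F\geq\frac43v$, which proves the claim and the lemma.
\end{proof}

\section{Loss of synchronization}
\label{s:loss}

Throughout this section and the appendix we impose the following condition on
a family $\GG$ of graphs.

\begin{assumption}[single interruptions]\label{a:single}
We have $n\geq6$, and $\GG$ contains the complete graph and every graph
obtained from it by removing one bidirectional link.
\end{assumption}\noindent
Let $\KK$ be the convex hull of $\GG$. It contains all symmetric weights with
$b_{ij}\geq0$ and $\sum_{i<j}b_{ij}\leq1$. A \emph{control} is a piecewise
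continuous map from a compact interval to $\KK$.

\begin{definition}[holdable state]
A state $\theta$ is holdable if it is not collinear and there is $a\in\KK$
with $f_a(\theta)=0$ such that $a+\delta\in\KK$ for all sufficiently small
symmetric $\delta$.
\end{definition}\noindent
Every balanced state that is not collinear is holdable, by means of the
uniform weights $a^0_{ij}=1-\eta$, where $\eta=1/(2n^2)$.

\begin{lemma}\label{l:move}
If two states are joined by a path of holdable states, then each can be
steered to the other by a control. This is the case for any two balanced
states that are not collinear.
\end{lemma}
\begin{proof}
For symmetric $\delta$ we have
$f_\delta(\theta)=\sum_{i<j}\delta_{ij}\sin(\theta_j-\theta_i)(\be_i-\be_j)$.
At a non-collinear state, the links with a nonzero sine form a connected
graph. Hence $\delta\mapsto f_\delta(\theta)$ is onto $H$, and locally it has
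a right inverse depending smoothly on $\theta$. Sufficiently close to a
holdable state, any segment traversed in unit time is therefore a solution
for a control $a+\delta(t)$ with $\delta$ small. Finitely many such
neighborhoods cover the path.

The balanced states form the moduli space of planar equilateral $n$-gons.
This space is connected for $n\geq4$. It is a manifold except at collinear
states, which occur only for even $n$, and near these it is a quadratic cone
of signature $(n/2-1,n/2-1)$; see~\cite{KM}. For $n\geq6$ such a cone stays
connected when its vertex is removed. This proves the second assertion.
\end{proof}

\begin{theorem}[volume contraction]\label{t:sink}
Let $\GG$ satisfy Assumption~\ref{a:single}. Suppose that $\theta^-$ is
joined to a balanced state by a path of holdable states, and that some
$a^-\in\KK$ satisfies
\[
f_{a^-}(\theta^-)=0,\qquad\dv f_{a^-}(\theta^-)<0 .
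\]
Then some periodic, piecewise constant schedule with values in $\GG$ has a
stable pattern.
\end{theorem}
\begin{proof}
Appendix~\ref{s:app} specifies a balanced, non-collinear state $\theta^0$.
Consider the controls that steer $\theta^0$ to itself. The derivatives at
$\theta^0$ of their flow maps form a semigroup $\Gamma\subseteq GL^+(H)$. By
Theorem~\ref{t:control}, $\Gamma$ contains a nonempty open set $O$, and it
contains a positive multiple of every element of $SL(H)$.

(Rotations have bounded cost.) Fix $o\in O$. Given $U_0\in SO(H)$, there are
$g\in\Gamma$ and $\nu>0$ with $go=\nu U_0$. Since $gO\subseteq\Gamma$ is open,
$\nu U\in\Gamma$ for all $U$ near $U_0$. By compactness there is $C$ such that
every $U\in SO(H)$ has a multiple $\nu U\in\Gamma$ with $0<\nu\leq C$.

(Contraction.) Steer $\theta^0$ to $\theta^-$, wait there for a time $t$ under
$a^-$, and steer back. By Liouville's formula, the resulting $h\in\Gamma$ has
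$\det h\to0$ as $t\to\infty$. Write $h=UDU'$ with $U,U'\in SO(H)$ and $D$
positive diagonal in an orthonormal basis. Let $\Pi\in SO(H)$ permute this
basis cyclically, up to signs. Multiplying $h$ on both sides by multiples of
rotations, we find $\nu\Pi D\in\Gamma$ with $0<\nu\leq C^2$. Since
\[
(\Pi D)^{n-1}=\pm(\det h)\,I,
\]
the spectral radius of $\nu\Pi D$ is at most $C^2(\det h)^{1/(n-1)}$. For
large $t$ this is less than one. We thus have a control on some interval
$[0,T]$ whose flow map has an attracting hyperbolic fixed point at
$\theta^0$.

(From weights to graphs.) Divide $[0,T]$ into short intervals. On each of
them the mean of the control lies in $\KK$, so it is also the mean of a
piecewise constant schedule with values in $\GG$. As the mesh tends to zero,
the time integrals of these schedules converge uniformly to that of the
control. Equation~\eqref{e:kur} and its variational equation are smooth in
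the state and linear in $a$. By Gronwall's inequality, the flow maps converge
in $C^1(M)$. An attracting hyperbolic fixed point persists under $C^1$-small
perturbations. For a fine mesh, the periodic extension of the schedule thus
has such a fixed point near $\theta^0$, and this is a stable pattern.
\end{proof}

\subsection{Counterexample}
\label{s:counter}

\begin{proposition}\label{p:counter}
Let $n\geq6$. There is a periodic, piecewise constant, bidirectional schedule
with a stable pattern in which, at every time, at most $\lfloor n/2\rfloor+1$
links are missing in total and at most two are missing at any agent.
\end{proposition}
\begin{proof}
Place agents $1,2$ at phase $0$ and agents $3,4$ at phase $\pi$. If $n$ is
odd, place three further agents at $0$ and $\pm2\pi/3$. Divide the remaining
agents into couples, each with one member at $\pi/2$ and one at $-\pi/2$. The
resulting state $\theta^-$ is balanced and not collinear.

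Form $a^-$ from the complete graph by removing the link within each couple
and the links $\{1,3\},\{2,4\},\{1,4\}$. If $n$ is odd, remove $\{2,3\}$ as
well. In all, $\lfloor n/2\rfloor+1$ links are removed, at most two at any
agent, and each of them joins antipodal agents.
By~\eqref{e:field}--\eqref{e:div},
\[
f_{a^-}(\theta^-)=0,\qquad
\dv f_{a^-}(\theta^-)=n-2\big(\lfloor n/2\rfloor+1\big)<0 .
\]
Apply Theorem~\ref{t:sink} to the family consisting of $a^-$ and the graphs
named in Assumption~\ref{a:single}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(If.) See Lemmas~\ref{l:high}--\ref{l:odd}.

(Only if.) We need a schedule of minimum degree at least $n-3$ that is not
synchronizing. For $n\geq6$ it is given by Proposition~\ref{p:counter}. For
$n=5$ take the fixed cycle. The state $\theta_j=2\pi j/5$ is an equilibrium,
and its Jacobian~\eqref{e:jac} is negative definite on $H$. For $n=4$ take
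two disjoint links, and for $n=3$ the empty graph.
\end{proof}

\subsection{Discussion of counterexample}

\begin{enumerate}
\item
Only one graph of the schedule, $a^-$, violates Assumption~\ref{a:match}. For
even $n$, its missing links are a perfect matching and one more link.
\item
For large $n$, every graph of the schedule lies well inside the range covered
by~\cite{KST}. The pattern is created by the switching. In Euclidean space,
switching among connected bidirectional graphs cannot prevent
agreement~\cite{JLM,Mo}.
\item
The construction gives no lower bound on the time between switches or on the
size of the basin of the pattern.
\end{enumerate}

\section{Unidirectional communication}
\label{s:uni}

When links need not be reciprocated, the allowance of one missing link per
agent disappears. In the next theorem only incoming links are counted, so
several agents may miss the same sender.

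\begin{theorem}[unidirectional]\label{t:uni}
For all sufficiently large $n$ there is a periodic, piecewise constant
schedule with a stable pattern in which, at every time, each agent receives
the phases of at least $n-2$ others.
\end{theorem}
\begin{proof}
The family $\GG$ of all such graphs satisfies Assumption~\ref{a:single}, and
$\KK$ is described by $b_{ij}\geq0$ and $\sum_jb_{ij}\leq1$. We verify the
remaining hypotheses of Theorem~\ref{t:sink}.

Let $p\in\{0,1\}$ be the parity of $n$, and write $\lfloor n/2\rfloor=2m+l$
with $l\in\{1,2\}$. Place $m$ agents at each of $\pi\pm v$, $l$ agents at
$\pi$, one agent at each of $\pm h$, and the rest at $0$. The sum of the
$e^{\ii\theta_j}$ is real. As long as it is nonnegative we may take $\psi=0$,
and
\[
R=p+2m(1-\cos v)-2(1-\cos h).
\]

(An equilibrium with negative divergence.) Let $R_0=\frac34$ if $p=0$, and
$R_0=\frac54$ if $p=1$. Put $h=v/3$, and take the least $v>0$ for which
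$R=R_0$. As $n\to\infty$ we have $v\to0$ and $mv^2\to R_0-p$. Call this state
$\theta^-$. We choose $b$, with all row sums equal to one, so
that~\eqref{e:field} vanishes.
\begin{itemize}
\item Agents at $0$ miss an agent at $\pi$, and agents at $\pi$ miss an agent
at $0$.
\item An agent at $\pi+v$ divides its missing weight between the agents at
$\pm h$. Its velocity can be made zero because
$\sin(2v/3)<R_0\sin v<\sin(4v/3)$ for small $v$.
\item The agent at $h$ divides its missing weight between an agent at $\pi$
and an agent at $\pi+v$. Its velocity can be made zero because
$-\sin h<R_0\sin h<\sin2h$.
\end{itemize}
The agents at $\pi-v$ and $-h$ are treated by reflection. A distribution on
$\{\frac23,\frac43\}$ with mean $R_0$ has second moment $2R_0-\frac89$.
Hence~\eqref{e:div} gives
\[
\dv f_a(\theta^-)=\sum_{i\neq j}b_{ij}\big(1+\cos(\theta_i-\theta_j)\big)-R_0^2
\;\longrightarrow\;(R_0-p)\big(2R_0-\tfrac89\big)-R_0^2 .
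\]
The limit is $\frac{11}{24}-\frac9{16}<0$ for $p=0$, and
$\frac{29}{72}-\frac{25}{16}<0$ for $p=1$.

(A path to a balanced state.) Keep $h$ fixed and decrease $v$. If $p=0$, stop
when $R=0$. If $p=1$, continue to $v=0$, where $R=2\cos h-1$, and then
increase $h$ to $\pi/3$. No state on this path is collinear.

Each state on the path is an equilibrium for the following weights. The
agents at $\pi\pm v$ miss the agent at $\mp h$ with weight
$R\sin v/\sin(v+h)$. The agents at $\pm h$ miss each other with weight
$R/(2\cos h)$. Nothing else is missing. For large $n$ the first weight starts
near $\frac34R_0<1$, and it does not increase along the path. The second is
less than one throughout. Multiplying all $a_{ij}$ by a number slightly below
one preserves the equilibrium and gives an interior point of $\KK$. The path
therefore consists of holdable states.
\end{proof}

\section{Conclusion}
\label{s:conclusion}

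For identical Kuramoto oscillators with unit coupling, time dependence raises
the minimum degree needed for almost global synchronization from at most
$\frac34(n-1)$ to exactly $n-2$. When the missing links are disjoint, all
admissible vector fields expand one and the same measure in the region
$R<2$, and almost every solution is expelled from it. When two links may be
missing at an agent, some saddles contract volume, and interruptions of single
links suffice to turn this into a stable pattern. With unidirectional links
and large $n$, the same happens when each agent misses at most one sender.

We have not determined how the threshold depends on a prescribed minimum time
between switches. We have also not decided the unidirectional case in which
both the in-degrees and the out-degrees are at least $n-2$.

\appendix

\section{Controllability result}
\label{s:app}

Write $n=2N+1$ or $n=2N+2$, so that $N\geq2$. Define $\alpha\in(\pi/2,2\pi/3)$
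by $\cos\alpha=-1/(2N)$. The state $\theta^0$ has a cluster of $N$ agents at
$\alpha$, containing agents $1$ and $2$, and a cluster of $N$ agents at
$-\alpha$. If $n$ is odd, the remaining agent is at $0$. If $n$ is even, the
remaining two are at $\pm\pi/3$. This state is balanced. It has at least
three distinct phases modulo $\pi$, and no two of its phases are at right
angles. As in the proof of Theorem~\ref{t:sink}, $\Gamma$ is the semigroup of
derivatives of the flow maps of the controls that steer $\theta^0$ to itself.

\begin{theorem}\label{t:control}
Under Assumption~\ref{a:single}, $\Gamma$ has nonempty interior in $GL(H)$
and contains a positive multiple of every element of $SL(H)$.
\end{theorem}\noindent
We use two known results.
\begin{enumerate}
\item[(JS)] If a set of matrices generates $\mathfrak{gl}(H)$ as a Lie algebra,
then the semigroup generated by the $e^{tJ}$, with $J$ in the set and
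$t\geq0$, has nonempty interior~\cite{JS}.
\item[(ST)] A subsemigroup of $SL(d,\R)$, $d\geq2$, which has nonempty
interior and acts transitively on the projective space of $\R^d$ is the whole
group~\cite{SM,ST}.
\end{enumerate}

\begin{proof}
\underline{Step 1: controls that keep $\theta^0$ at rest.}
Let $\bc=(\cos\theta^0_i)$ and $\bs=(\sin\theta^0_i)$. These are orthogonal
vectors in $H$, and $|\bc|^2\leq1+1/(2N)\leq\frac54$. By~\eqref{e:jac} and
$R=0$,
\[
J_0:=Df_{a^0}(\theta^0)=(1-\eta)(\bc\bc^T+\bs\bs^T).
\]
Let $\VV$ be the linear space of the matrices $Df_\delta(\theta^0)$ with
$\delta$ symmetric and $f_\delta(\theta^0)=0$. For small $X(t)\in\VV$ there
is a control that keeps the state at $\theta^0$ and has the variational
equation $\dot z=(J_0+X(t))z$.

Any symmetric $X$ with $X\one=0$ equals $Df_\delta(\theta^0)$ for
$\delta_{ij}=X_{ij}/\cos(\theta^0_j-\theta^0_i)$. It belongs to $\VV$ if and
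only if
\begin{equation}\label{e:tan}
\sum_jX_{ij}\tan(\theta^0_j-\theta^0_i)=0\qquad\text{for all }i .
\end{equation}
Let $W_\pm$ be the space of zero-sum vectors supported on the cluster at
$\pm\alpha$. Put $W=W_+\oplus W_-$ and $Y=H\cap W^\perp$. The vectors in $Y$
are constant on both clusters, and $\bc,\bs\in Y$. Let $\mathbf t_\pm$ be the
vector with entries $\tan(\theta^0_j\mp\alpha)$. By~\eqref{e:tan}, $\VV$
contains
\begin{itemize}
\item every symmetric operator on $W$, extended by zero;
\item every $\zeta w^T+w\zeta^T$ with $w\in W_\pm$ and
$\zeta\in Y_\pm:=Y\cap\mathbf t_\pm^\perp$, the signs being the same.
\end{itemize}

The vectors $\one,\mathbf t_+,\mathbf t_-$ are linearly independent. Indeed,
after multiplication by $\cos(\theta-\alpha)\cos(\theta+\alpha)$, a relation
among them is a quadratic form in $(\cos\theta,\sin\theta)$ with three zeros
modulo $\pi$. It therefore holds for all $\theta$, and it is trivial because
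the two tangents have different poles. It follows that $Y_++Y_-=Y$.

\underline{Step 2: nonempty interior.}
The Lie algebra generated by the matrices $J_0+X$, with $X\in\VV$ small,
contains $\VV$. Hence it contains $\mathfrak{gl}(W)$. The bracket with the
projection onto $W$ separates $\zeta w^T$ from $w\zeta^T$. Brackets with
$\mathfrak{gl}(W)$ and sums then give these matrices for all $w\in W$ and
$\zeta\in Y$. Their brackets supply $\mathfrak{gl}(Y)$. By (JS), $\Gamma$
contains a nonempty open set $O$.

\underline{Step 3: a change of sign.}
Let $\theta^1_j=2\pi j/n$. This state is balanced and not collinear, and
$Df_{a^0}(\theta^1)=\mu P$. Here $\mu=(1-\eta)n/2$, and $P$ is the orthogonal
projection onto the plane $E$ spanned by $(\cos\theta^1_j)$ and
$(\sin\theta^1_j)$. Define an even function $\beta$ on the multiples of
$2\pi/n$ modulo $2\pi$ by
\[
\beta(\pm2\pi/n)=\frac1{\sin^2(2\pi/n)},\qquad
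\beta(\pm4\pi/n)=-\frac1{\sin^2(4\pi/n)},
\]
and $\beta=0$ otherwise. For $\omega\in\R$ put
$\delta_{ij}=\beta(\theta^1_i-\theta^1_j)\cos(\theta^1_i+\theta^1_j-\omega)$.
Then
\[
f_\delta(\theta^1)_i=-\sin(2\theta^1_i-\omega)\sum_\chi\beta(\chi)\sin^2\chi=0 .
\]

Write $Z_j=e^{\ii\theta^1_j}$, and parametrize $E$ by the similarity
$p\mapsto(\operatorname{Re}\bar pZ_j)_j$, $p\in\mathbb C$. By~\eqref{e:jac},
the traceless part of the quadratic form of $X=Df_\delta(\theta^1)$ on $E$ is
$\frac12\operatorname{Re}(\bar p^2\Xi)$, where
\[
\Xi=-\sum_{i<j}\delta_{ij}\cos(\theta^1_i-\theta^1_j)(Z_i-Z_j)^2
=\frac n2e^{\ii\omega}\sum_\chi\beta(\chi)\cos\chi\,(1-\cos\chi).
\]
Here we used $\sum Z_j^4=0$. The last sum is nonzero, because
$\cos\chi/(1+\cos\chi)$ is injective on $(0,\pi)$. As $\omega$ varies, the
traceless part of $PXP|_E$ therefore points in every direction.

Let $\Sigma$ be the semigroup of derivatives of the flow maps of piecewise
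constant controls that keep $\theta^1$ at rest, including the identity. It is
path connected, since all durations can be shrunk to zero. First-order
perturbation theory for symmetric matrices gives, for $t>0$,
\[
e^{-\mu t/\varepsilon}\exp\Big(\frac t\varepsilon(\mu P+\varepsilon X)\Big)
\longrightarrow e^{tPXP}P\qquad(\varepsilon\downarrow0).
\]
The closure of the set of positive multiples of elements of $\Sigma$ is thus a
semigroup containing $e^GP$ for every traceless symmetric operator $G$ on $E$.
Finite products of these exponentials exhaust $SL(E)$. In particular, the
closure contains both $P$ and $-P$.

We deduce the following: \emph{for every $z\in H\setminus\{0\}$, the set
$\Gamma z$ contains a neighborhood of a nonzero vector orthogonal to $\bs$.}
By Lemma~\ref{l:move} we can steer $\theta^0$ to $\theta^1$ and back. Let
$\Phi_1$ and $\Phi_2$ be the derivatives of the two flow maps. Since $O$ is
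open, there are $o_1,o_2\in O$ with $\bs^To_2\Phi_2P\Phi_1o_1z\neq0$. The
function
\[
g\mapsto\bs^To_2\Phi_2\,g\,\Phi_1o_1z
\]
then takes both signs on $\Sigma$, so it vanishes at some $g\in\Sigma$.
Keeping this $g$ and varying $o_2$ in $O$ gives the required neighborhood.

\underline{Step 4: transitivity on lines.}
Lower the weight of the link $\{1,2\}$ in $a^0$ by $\frac34$. The total
missing weight stays below one, $\theta^0$ stays at rest, and the Jacobian
becomes $J_0+\frac34L_{12}$. The added term acts on $W$, has rank one and has
eigenvalue $\frac32$. By Step~1 we may conjugate it by a small rotation of
$W$. This gives an admissible Jacobian
\[
J_1=J_0+\tfrac32w_*w_*^T,
\]
where $w_*\in W$ is a unit vector with nonzero components in both $W_+$ and
$W_-$. For small $\varepsilon>0$, the Jacobian $J_2=J_0-\varepsilon w_*w_*^T$
is admissible too. Now let $z,z'\in H$ be nonzero.

On the invariant subspace $H\cap\bs^\perp$, the largest eigenvalue of $J_1$ is
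$\frac32$, and it is simple, because $|\bc|^2\leq\frac54$. By Step~3, some
element of $\Gamma$ sends $z$ to a vector of this subspace that is not
orthogonal to $w_*$. Applying $e^{tJ_1}$ for large $t$ brings its line
arbitrarily close to $\R w_*$.

The smallest eigenvalue of $J_2$ is simple and has the eigenvector $w_*$.
Choose $o\in O$ such that $o^{-1}z'$ is not orthogonal to $w_*$. For large
$t$, the line through $e^{-tJ_2}o^{-1}z'$ is arbitrarily close to $\R w_*$,
and $oe^{tJ_2}\in\Gamma$ maps it to $\R z'$.

Finally, $J_0w_*=0$, and by Step~1 the map $X\mapsto Xw_*$ sends $\VV$ onto
$W+Y_++Y_-=H$. Hence any segment sufficiently close to $w_*$, traversed in
unit time, solves $\dot z=(J_0+X(t))z$ with $X(t)\in\VV$ small and continuous.
This links the two lines just obtained. We conclude that some element of
$\Gamma$ maps $\R z$ to $\R z'$.

The semigroup $\{(\det g)^{-1/(n-1)}g:g\in\Gamma\}$ thus has nonempty interior
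in $SL(H)$ and is transitive on lines. By (ST) it equals $SL(H)$.
\end{proof}

\end{document}
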